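# On the Order of the Eigenvalues of Convolutional Neural Tangent and Gaussian Process Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

The eigenfunctions of convolutional Gaussian process and neural tangent kernels are indexed by patterns that assign a frequency to each pixel. We ask which of two placements of the same frequencies has the larger eigenvalue. We prove that folding a pattern across a mirror, without collisions, never decreases its eigenvalue. The inequality has no constants or error terms, and it holds for every depth, filter size, frequency and number of channels $\zeta\ge2$. In particular, the eigenvalue of two pixels is monotone in their distance, and for equivariant networks the eigenvalue of one pixel is monotone in its distance from the center of the receptive field. The proof rests on a correlation inequality for Gegenbauer polynomials. In the limit of many channels we determine the order completely: one pattern dominates another for all convolutional kernels if and only if it is a contraction of the other.

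## 1 Introduction

Convolutional neural networks (CNNs) are believed to favor functions of nearby pixels. For very wide networks this belief can be made precise. Their training is described by the convolutional Gaussian process kernel (CGPK) or the convolutional neural tangent kernel (CNTK) [1, 16, 21], and the time needed to fit an eigenfunction of the kernel scales as the reciprocal of its eigenvalue.

Geifman, Galun, Jacobs and Basri [12] studied these kernels for inputs whose pixels are unit vectors. They showed that the eigenfunctions are products of spherical harmonics, and they bounded the eigenvalues from both sides. Their lower bound grows with the number of paths from each pixel to the output. From it they inferred a *positional bias*: equivariant networks prefer the center of the receptive field, and networks with a fully connected or pooling head prefer pixels that are close together. Their experiments agree. For example, the pattern $(k_1,k_2,0,0)$ has a larger eigenvalue than $(k_1,0,k_2,0)$.

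The path counts, however, enter only the lower bound, and the two bounds have different exponents. They therefore cannot compare these two eigenvalues. Even bounds that match up to constants could not, since the two observed eigenvalues differ by just a constant factor. The difficulty is that a pixel with frequency zero is not absent. It is integrated out, and in a deep network with overlapping filters this couples all the paths.

In this paper we ask whether positional bias is an exact law: *which ways of moving the frequencies of a pattern are guaranteed not to lower its eigenvalue?* We prove the following.

1. **Folding.** Reflecting one side of a pattern onto the other never lowers its eigenvalue, provided no two nonzero frequencies collide. This proves both forms of positional bias at all frequencies and depths, for signals and for images.
2. **Sets of pixels.** Among sets of pixels of a given size on a cyclic signal, a contiguous one carries the most spectral mass.
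3. **Contraction.** With many channels, moving the pixels of a signal so that no distance grows never lowers the eigenvalue. No other comparison is valid for all convolutional kernels.
4. **Strictness.** For the ReLU kernels of [12] with a fully connected or pooling head, the folding and contraction inequalities on long signals are strict, apart from trivial cases.

The first three results are not specific to ReLU, and they allow biases and skip connections. Positional bias is thus a consequence of stride-1 convolution alone. One case remains open. With a fixed number of channels and four or more active pixels, we do not treat the one-to-one contractions that cannot be composed from folds.

## 2 Preliminaries and notations

An input $\mathbf x$ assigns to each pixel $i$ a vector $\mathbf x^{(i)}\in\mathbb S^{\zeta-1}$, where $\zeta\ge2$ is the number of channels. These vectors are independent and uniform. For two inputs we put $t_i=\langle\mathbf x^{(i)},\mathbf z^{(i)}\rangle$. We work with kernels of the form $K(\mathbf t)=\sum_{\mathbf n}b_{\mathbf n}\mathbf t^{\mathbf n}$, whose coefficients are nonnegative and summable.

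A *pattern* is a nonzero, finitely supported vector $\mathbf k$ of nonnegative integers, indexed by the pixels. We write $|\mathbf k|=\sum_ik_i$ and $\mathbf k!=\prod_ik_i!$, and $\mathbf e_i$ for the coordinate vectors. We denote by $Q_k$ the Gegenbauer polynomial of $\mathbb S^{\zeta-1}$ with $Q_k(1)=1$, and by $N(\zeta,k)$ the dimension of the spherical harmonics of degree $k$. See [9] for background.

Inside an expectation, $t$, $t'$ and the $t_i$ are independent, each distributed as one coordinate of a uniform point of $\mathbb S^{\zeta-1}$. By [12, Section 3.1], a product of spherical harmonics of degrees $k_i$ is an eigenfunction of $K$. With respect to the uniform probability measure, its eigenvalue is

$$\lambda_{\mathbf k}(K)=\mathbb E\Big[K(\mathbf t)\prod_iQ_{k_i}(t_i)\Big]=\sum_{\mathbf n}b_{\mathbf n}\prod_im_{k_i}(n_i),\qquad m_k(n)=\mathbb E[Q_k(t)\,t^n].\tag{1}$$

Here $m_k(n)>0$ if $n-k$ is even and nonnegative, and $m_k(n)=0$ otherwise. All proofs are in the appendix.

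### 2.1 The network model and its kernels

The pixels are the integer points of one of three domains:

- the *cycle* $\mathbb R/d\mathbb Z$, which is the setting of [12];
- the *line* $\mathbb R$, which describes a cycle so long that nothing wraps around;
- the *plane* $\mathbb R^2$ with the maximum norm, which describes large images.

We place each hidden unit at the center of its receptive field. A layer then occupies one of two lattices: the integer points, or their translate by $\frac12$ in every coordinate.

A *field* $F=(F_y)$ assigns a function of $\mathbf t$ to each point $y$ of one of these lattices. The input field is $t=(t_i)$. A filter of size $q$ acts by averaging: $(A_qF)_y$ is the mean of $F_{y'}$ over the $q$ lattice points $y'$ (or $q^2$, in the plane) with $\operatorname{dist}(y,y')\le(q-1)/2$. Here $y$ runs over the lattice of $F$ translated by $(q-1)/2$. On the cycle we assume $q\le d$.

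The network of [12] has one $1\times1$ convolution followed by $L-1\ge1$ convolutions of size $q\ge2$, all with ReLU activation. With $A=A_q$, its kernel recursions read

$$\Sigma^{(1)}=\kappa_1(t),\qquad\dot\Sigma^{(1)}=\kappa_0(t),\qquad\Theta^{(0)}=t,$$

$$\Sigma^{(l+1)}=\kappa_1(A\Sigma^{(l)}),\qquad\dot\Sigma^{(l+1)}=\kappa_0(A\Sigma^{(l)}),\qquad\Theta^{(l)}=\tfrac12A\big(\dot\Sigma^{(l)}\Theta^{(l-1)}+\Sigma^{(l)}\big).\tag{2}$$

The functions in (2) are $\kappa_0=\kappa_1'$ and

$$\kappa_1(u)=\frac{(\pi-\arccos u)u+\sqrt{1-u^2}}{\pi}=\frac1\pi+\frac u2+\sum_{j\ge1}a_{2j}u^{2j},\qquad a_{2j}>0.\tag{3}$$

A field $F$ yields three kernels.

- The *EqNet kernel* is $F_o$, for a fixed *center* $o$.
- The *trace kernel* is $\sum_yF_y$. We omit its normalizing factor, which does not affect comparisons.
- The *GAP kernel* corresponds to global average pooling. Its eigenvalue for a pattern equals that of the trace kernel [12, Theorem 3.7]. Every comparison of trace eigenvalues below therefore applies to it too.

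Taking $F=\Sigma^{(L)}$ or $F=\Theta^{(L)}$ gives the six CGPKs and CNTKs.

### 2.2 Convolutional kernels

We need only the following structure of (2).

**Definition 2.1.** A field is *elementary* if it is built from $t$ and the constant $1$ by finitely many pointwise products and averages $A_q$, with arbitrary sizes $q$. A field is *convolutional* if it is a combination of elementary fields with nonnegative summable weights, and each $F_y$ depends on finitely many pixels. Its kernels are called *convolutional kernels*.

Elementary fields are homogeneous polynomials bounded by $1$ on the cube, so (1) may be applied to such a combination term by term. On the line and in the plane, the trace eigenvalue means $\sum_y\lambda_{\mathbf k}(F_y)$, which has finitely many nonzero terms.

Convolutional fields are closed under sums, products and averages. They are also closed under composition with a power series that has nonnegative coefficients and converges at $F_y(\mathbf 1)$. Hence they include all the fields in (2). Any activation that is square integrable under the Gaussian measure, together with its derivative, produces power series of this kind [10]. Biases and skip connections only add constants and other convolutional fields. The initial $1\times1$ convolution is not needed.

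## 3 The order of the eigenvalues

We begin with an inequality for a single pair of pixels (Section 3.1). Applying it to all mirror pairs at once gives the folding inequality (Section 3.2) and its counterpart for sets of pixels (Section 3.3). We then turn to general contractions (Section 3.4), and finally to strict inequalities for the CGPKs and CNTKs (Section 3.5).

### 3.1 A pair of pixels

Define

$$J_k(a,b)=\mathbb E\big[Q_k(t)\,(t+t')^a(t-t')^b\big].$$

**Lemma 3.1.** *For all integers $\zeta\ge2$ and $k,a,b\ge0$ we have $J_k(a,b)\ge0$.*

For $\zeta=2$, where $Q_k(\cos\phi)=\cos k\phi$, this follows from Ginibre's inequality for plane rotators [14]. His proof uses the group structure of the circle. For general $\zeta$ we identify the numbers $J_k(a,b)$, up to positive factors, with the Fourier coefficients of a positive definite function that arises from a rotation of $\mathbb R^{2\zeta}$.

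The lemma has no slack. A direct computation gives

$$J_2(2,2)=\frac{8(\zeta-2)}{\zeta^2(\zeta+2)(\zeta+4)}.$$

This vanishes at $\zeta=2$, and it is negative for the Gegenbauer weights with real parameter $1<\zeta<2$.

### 3.2 Folding

A *mirror* of the cycle or the line is a reflection $\theta y=2c-y$ with $c\in\frac12\mathbb Z$. A mirror of the plane is the reflection in a line $y_1=c$ or $y_2=c$ with $c\in\frac12\mathbb Z$, or in a line $y_1\pm y_2=c$ with $c\in\mathbb Z$. We write $M$ for its set of fixed points, and $H$ and $\theta H$ for its two open sides.

**Definition 3.2.** A pattern $\mathbf k$ can be *folded onto $H$* if there is no pixel $i\in H$ with both $k_i>0$ and $k_{\theta i}>0$. The folded pattern $\mathbf k^H$ is obtained by moving every nonzero frequency in $\theta H$ to its mirror image.

**Theorem 3.3.** *Let $K$ be a convolutional trace kernel, or a convolutional EqNet kernel with center $o\in H\cup M$. If $\mathbf k$ can be folded onto $H$, then for every $\zeta\ge2$,*

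$$\lambda_{\mathbf k^H}(K)\ge\lambda_{\mathbf k}(K).$$

The proof expands the kernel in the sums and differences $t_i\pm t_{\theta i}$ and shows that all the coefficients are nonnegative. By Lemma 3.1, each term contributes a nonnegative amount to $\lambda_{\mathbf k^H}$. It contributes the same amount, up to sign, to $\lambda_{\mathbf k}$.

**Corollary 3.4.** *The following hold for every convolutional kernel, every $\zeta\ge2$ and all $k,l\ge1$.*

1. *On the cycle and the line, the EqNet eigenvalue $\lambda_{k\mathbf e_i}$ is a nonincreasing function of $\operatorname{dist}(i,o)$. The trace eigenvalue $\lambda_{k\mathbf e_i+l\mathbf e_j}$, $i\ne j$, is a nonincreasing function of $\operatorname{dist}(i,j)$.*
2. *In the plane, write $\lambda(\Delta)$ for either of these eigenvalues, with $\Delta=i-o$ or $\Delta=i-j\ne0$ respectively. Then $\lambda(\Delta')\ge\lambda(\Delta)$ whenever $\|\Delta'\|_\infty\le\|\Delta\|_\infty$ and $\|\Delta'\|_1\le\|\Delta\|_1$.*
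3. *On the line, split the support of a pattern into a left part and a right part, the latter of diameter $w$. Shift the right part leftward by $s\ge2w$ pixels, keeping it strictly to the right of the left part. Then the trace eigenvalue does not decrease.*

Part 1 proves, for all parameter values, the ordering of $(k_1,k_2,0,\dots)$ and $(k_1,0,k_2,0,\dots)$ that was found numerically in [12]. It holds even when the receptive field wraps around the cycle. Part 2 also compares directions in an image. For instance, the displacement $(2,2)$ is never learned more slowly than $(3,1)$, and $(3,1)$ is never learned more slowly than $(4,0)$.

Collisions must be excluded from Theorem 3.3. For the EqNet kernel $(t_0+t_1)^4$, whose center lies on the mirror between its two pixels,

$$\lambda_{(2,0)}=\frac{24}{\zeta^2(\zeta+4)}<\frac{24}{\zeta^2(\zeta+2)}=\lambda_{(1,1)}.\tag{4}$$

The filters must also be contiguous. The dilated kernel $t_{-2}+t_0+t_2$ violates part 1.

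### 3.3 The spectral mass of a set of pixels

For a set $S$ of pixels of the cycle, let $V(S)$ be the sum of the eigenvalues of all eigenfunctions that depend only on $S$, constants included:

$$V(S)=\sum_{\operatorname{supp}\mathbf k\subseteq S}\lambda_{\mathbf k}\prod_iN(\zeta,k_i).$$

If $f$ is a centered Gaussian process with covariance $K$, then $V(S)$ is the expected squared norm of the best approximation of $f$ by a function of the pixels in $S$.

**Theorem 3.5.** *Fix the cardinality of $S$. For a convolutional trace kernel, $V(S)$ is maximized by any set of consecutive pixels. For a convolutional EqNet kernel, it is maximized by the pixels nearest to the center.*

Thus the most informative pixels of a random wide CNN are contiguous, whatever its depth and activation.

### 3.4 Contractions

A fold increases no distance between pixels. We next ask whether that property alone suffices. In this subsection the domain is the line.

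**Definition 3.6.** A *contraction* of $\mathbf k$ is a map $\varphi:\operatorname{supp}\mathbf k\to\mathbb Z$ with $|\varphi(i)-\varphi(j)|\le|i-j|$ for all $i,j$. For EqNet kernels we also require $|\varphi(i)-o|\le|i-o|$. The contracted pattern is $\varphi\mathbf k=\sum_ik_i\mathbf e_{\varphi(i)}$.

A contraction may reorder pixels. It may also merge them, in which case their frequencies add.

**Theorem 3.7.** *For every convolutional kernel, the limit $\lambda^\infty_{\mathbf k}=\lim_{\zeta\to\infty}\zeta^{|\mathbf k|}\lambda_{\mathbf k}$ exists and equals $\mathbf k!\,b_{\mathbf k}$. Moreover:*

1. *$\lambda^\infty_{\varphi\mathbf k}\ge\lambda^\infty_{\mathbf k}$ for every contraction $\varphi$.*
2. *Conversely, if $\lambda^\infty_{\mathbf k'}\ge\lambda^\infty_{\mathbf k}$ for every convolutional trace kernel, then $\mathbf k'=\varphi\mathbf k$ for some contraction $\varphi$.*
3. *If $\varphi$ is a one-to-one contraction and $\mathbf k$ has at most three nonzero entries, then the trace eigenvalues satisfy $\lambda_{\varphi\mathbf k}\ge\lambda_{\mathbf k}$ for every $\zeta\ge2$.*

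Parts 1 and 2 identify all the comparisons that hold throughout the class of Definition 2.1. Part 1 also unites two biases discussed in [12]: the preference for nearby pixels, and the preference for placing a given total frequency in few pixels.

To prove part 1 we write $\mathbf k!\,b_{\mathbf k}$ as a weighted count of Lipschitz functions on trees with prescribed boundary values. We then show, by an explicit injection, that on any finite connected graph *contracting the boundary values never decreases the number of Lipschitz extensions* (Lemma D.2).

By (4), the limit in part 1 cannot be removed when pixels merge. We do not know whether part 3 extends to four or more pixels.

### 3.5 Strict inequalities for CGPK and CNTK

Let $\nu$ be the number of averaging steps in the kernel, so $\nu=L-1$ for CGPK and $\nu=L$ for CNTK. Let $p_i$ be the number of paths from pixel $i$ to the center, that is, the coefficient of $t_i$ in $q^\nu(A^\nu t)_o$. Put $r=(L-1)(q-1)+1$.

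**Theorem 3.8.** *Consider the ReLU kernels defined by (2).*

1. *For the EqNet kernels on the cycle or the line, if $k\ge1$ and $\operatorname{dist}(i',o)\le\operatorname{dist}(i,o)$, then*
$$\lambda_{k\mathbf e_{i'}}-\lambda_{k\mathbf e_i}\ge\gamma_k\,(2q)^{1-\nu}\,(p_{i'}-p_i),$$
*where $\gamma_k>0$ depends only on $k$, $q$ and $\zeta$.*
2. *For the trace kernels on the line, $\lambda_{\mathbf k}>0$ if and only if the support of $\mathbf k$ has diameter less than $r$. Let $\varphi$ be a contraction that is not an isometry, and suppose $\lambda_{\varphi\mathbf k}>0$. Then $\lambda_{\varphi\mathbf k}>\lambda_{\mathbf k}$ in each of two cases:*
   - *$\varphi$ is a fold, and $\zeta\ge2$ is arbitrary;*
   - *$\varphi$ is arbitrary, and $\zeta\ge\zeta_0$, where $\zeta_0$ depends only on $L$, $q$ and $|\mathbf k|$.*

Part 1 confirms the role that [12] assigned to the path counts. A pixel with more paths has a strictly larger eigenvalue at every frequency. By part 2, the eigenvalue of two pixels decreases strictly with their distance until it vanishes.

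## 4 Related Work

The closest work is [12], whose model and eigenfunctions we use. Barzilai et al. [3] extended its bounds to residual networks, and there too the path counts enter through a lower bound. Luo et al. [18] showed that these counts are asymptotically Gaussian.

With one convolutional layer, the dependence of the spectrum on position is explicit [11, 20], because it reduces to counting the patches that contain the support. For deep networks with non-overlapping filters, Cagnetta et al. [7] studied the high-frequency asymptotics of the eigenvalues, and Xiao [23] determined their order of magnitude when the input dimension and the filters grow. These works show that locality affects the rate of decay. To our knowledge, exact inequalities between different placements had not been proved for deep networks with overlapping filters. The limit of eigenvalues in high dimension is standard for dot product kernels [13]. Expansions of compositional kernels over trees appear in [17].

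Our proof of Theorem 3.3 adapts a method from statistical mechanics. Sum and difference variables are due to Ginibre [14]. Messager and Miracle-Solé [19], Schrader [22] and Hegerfeldt [15] combined such variables with reflections to show that Ising correlations decrease with distance. To apply the method here we need its cone to be preserved by the layers of a network, and we need Lemma 3.1, which we have not found in the literature for $\zeta\ge3$. Harmonic polynomials of the kind used in its proof are classical [5]. The rearrangement in Theorem 3.5 is polarization [2].

Lemma D.2 is in the spirit of the Kneser–Poulsen problem [4]. For a star graph it says that an intersection of intervals does not shrink when their centers move closer. Its proof uses two known ideas. One is the cluster reflection of random surfaces in a single mirror, as presented by Cohen-Alloro and Peled [8], who also show that the height at one vertex has a unimodal law. The other is the factorization of contractions into maps with two kinks, due to Brigati and Hartarsky [6]. The step we add is a simultaneous reflection in two mirrors that remains injective.

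## 5 Conclusion

We have shown that the positional bias of wide CNNs is an exact ordering of the eigenvalues. Folds respect this order for any number of channels, and with many channels the order is precisely that of contraction. Our analysis assumes independent uniform pixels, stride 1, and no zero padding or intermediate pooling. Within this model, the main question left open is whether every one-to-one contraction respects the order when the number of channels is fixed.

# Appendix

## A A pair of pixels

We prove Lemma 3.1. Throughout, $u$ and $v$ are independent uniform points of $\mathbb S^{\zeta-1}$, and $Y$ is a real spherical harmonic of degree $k$ with $\mathbb E\,Y(u)^2=1$. We use the Funk–Hecke formula: for a polynomial $f$ and a unit vector $\xi$,

$$\mathbb E[Y(u)f(\langle\xi,u\rangle)]=\mathbb E[Q_k(t)f(t)]\,Y(\xi).$$

Fix $n\ge0$. Let $\mathcal P$ be the space of real harmonic polynomials on $\mathbb R^\zeta\times\mathbb R^\zeta$ that are homogeneous of degree $n$, with the inner product of $L^2(\mathbb S^{2\zeta-1})$. Define a linear functional on $\mathcal P$ by

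$$\ell(R)=\mathbb E[Y(u)R(u,0)].$$

Let $\mathcal V\subseteq\mathcal P$ consist of those $R(\xi,\eta)$ that are invariant under orthogonal maps of $\eta$, and whose restriction to $\mathbb S^{\zeta-1}\times\{0\}$ is a multiple of $Y$.

**Lemma A.1.** *The functional $\ell$ is injective on $\mathcal V$. In particular, $\dim\mathcal V\le1$.*

*Proof.* By invariance, any $R\in\mathcal V$ can be written as $\sum_jR_j(\xi)\|\eta\|^{2j}$. If $\ell(R)=0$, then $R_0$ vanishes on the unit sphere, and so $R_0=0$ by homogeneity. Harmonicity gives

$$\nabla^2R_j+(2j+2)(2j+\zeta)R_{j+1}=0,$$

so every $R_j$ vanishes. ∎

*Proof of Lemma 3.1.* Put

$$g(\phi)=\mathbb E\big[Q_k(t)\,(t\cos\phi+\mathrm i\,t'\sin\phi)^n\big].$$

Since $2(t\cos\phi+\mathrm i\,t'\sin\phi)=(t+t')e^{\mathrm i\phi}+(t-t')e^{-\mathrm i\phi}$, we have

$$g(\phi)=2^{-n}\sum_{a+b=n}\binom na J_k(a,b)\,e^{\mathrm i(a-b)\phi}.$$

It therefore suffices to show that the Fourier coefficients of $g$ are nonnegative.

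We construct two elements of $\mathcal V$. The first is

$$P(\xi,\eta)=\mathbb E\big[Y(u)\,(\langle\xi,u\rangle+\mathrm i\langle\eta,v\rangle)^n\big].$$

It is real, since $v$ and $-v$ have the same law. It is harmonic, since $\|u\|^2-\|v\|^2=0$. It is invariant under orthogonal maps of $\eta$. Integrating out $v$ and applying Funk–Hecke gives

$$P(\xi\cos\phi,\xi\sin\phi)=g(\phi)\,Y(\xi)\qquad(\|\xi\|=1).\tag{5}$$

Taking $\phi=0$ shows that $P\in\mathcal V$ and $\ell(P)=g(0)=m_k(n)\ge0$. If $m_k(n)=0$, then $P=0$ by Lemma A.1, so $g=0$ and we are done. Assume $m_k(n)>0$.

The second element is the $Z\in\mathcal P$ for which $\ell(R)=\langle R,Z\rangle$ for all $R\in\mathcal P$. On the sphere, the reproducing kernel of $\mathcal P$ is a polynomial $\Phi$ of the inner product. Hence

$$Z(\xi,\eta)=\mathbb E[Y(u)\Phi(\langle\xi,u\rangle)]\qquad\text{for }(\xi,\eta)\in\mathbb S^{2\zeta-1}.$$

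This expression does not involve $\eta$, and for $\|\xi\|=1$ it is a multiple of $Y(\xi)$ by Funk–Hecke. So $Z\in\mathcal V$, and Lemma A.1 gives $Z=cP$. We have $c>0$, because $c\|P\|^2=\ell(P)>0$.

Let $U_\phi(\xi,\eta)=(\xi\cos\phi-\eta\sin\phi,\ \xi\sin\phi+\eta\cos\phi)$. These are rotations of $\mathbb R^{2\zeta}$, so $R\mapsto R\circ U_\phi$ is a unitary representation of the circle on the complexification of $\mathcal P$. Decompose $P=\sum_jP_j$ orthogonally, with $P_j\circ U_\phi=e^{\mathrm ij\phi}P_j$. By (5),

$$g(\phi)=\ell(P\circ U_\phi)=c\,\langle P\circ U_\phi,P\rangle=c\sum_j\|P_j\|^2e^{\mathrm ij\phi}.$$

All these coefficients are nonnegative. ∎

The value of $J_2(2,2)$ and example (4) follow from

$$m_0(2)=\frac1\zeta,\quad m_0(4)=\frac3{\zeta(\zeta+2)},\quad m_2(2)=\frac2{\zeta(\zeta+2)},\quad m_2(4)=\frac{12}{\zeta(\zeta+2)(\zeta+4)}.$$

## B Folding

We prove the results of Section 3.2. Every mirror is an isometry that preserves both lattices, and it satisfies

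$$\operatorname{dist}(y,y')\le\operatorname{dist}(y,\theta y')\qquad(y,y'\in H\cup M).\tag{6}$$

Indeed, a shortest path from $y$ to $\theta y'$ meets $M$, and its remaining part can be reflected. On the line, (6) is strict for $y,y'\in H$. The same is true on the cycle, since $|y-y'|<\min(y+y',\,d-y-y')$ for $y,y'\in(0,d/2)$.

For a pixel $i\in H$ put $\sigma_i=t_i+t_{\theta i}$ and $\delta_i=t_i-t_{\theta i}$. Let $\mathcal C$ be the set of polynomials with nonnegative coefficients in the variables $\sigma_i,\delta_i$ ($i\in H$) and $t_i$ ($i\in M$). It is closed under sums and products.

**Lemma B.1.** *If $F$ is elementary, then $F_y+F_{\theta y}\in\mathcal C$ and $F_y-F_{\theta y}\in\mathcal C$ for all $y\in H\cup M$.*

*Proof.* Write $F_y^\pm=F_y\pm F_{\theta y}$. The claim is clear for $F=1$ and $F=t$. It passes to products because

$$2(FG)^+_y=F^+_yG^+_y+F^-_yG^-_y,\qquad2(FG)^-_y=F^+_yG^-_y+F^-_yG^+_y.$$

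For averages, write $(A_qF)_y=\sum_{y'}w(y,y')F_{y'}$, where $w\ge0$ is a nonincreasing function of the distance. Since $w(\theta y,y')=w(y,\theta y')$, pairing each $y'\in H$ with $\theta y'$ gives

$$(A_qF)^\pm_y=\sum_{y'\in H}\big(w(y,y')\pm w(y,\theta y')\big)F^\pm_{y'}+\sum_{y'\in M}w(y,y')F^\pm_{y'}.$$

All the coefficients are nonnegative by (6). ∎

*Proof of Theorem 3.3.* We may assume that $F$ is elementary. By Lemma B.1, $F_y=\frac12(F^+_y+F^-_y)\in\mathcal C$ for $y\in H\cup M$. This covers the EqNet kernel. The trace kernel is $\sum_{y\in H}F^+_y+\sum_{y\in M}F_y$, a sum of elements of $\mathcal C$. So it suffices to treat one monomial,

$$K=\prod_{i\in H}\sigma_i^{\alpha_i}\delta_i^{\beta_i}\prod_{i\in M}t_i^{n_i}.$$

By independence, the expectation in (1) factors over the pixels of $M$ and the pairs $\{i,\theta i\}$. A pixel of $M$ contributes $m_{k_i}(n_i)\ge0$. A pair contributes

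$$J_{k_i}(\alpha_i,\beta_i)\quad\text{if }k_{\theta i}=0,\qquad\qquad(-1)^{\beta_i}J_{k_{\theta i}}(\alpha_i,\beta_i)\quad\text{if }k_i=0.$$

One of these cases always applies. For $\mathbf k^H$ the same factors appear without the signs, and they are nonnegative by Lemma 3.1. Hence $\lambda_{\mathbf k^H}(K)=|\lambda_{\mathbf k}(K)|$. ∎

Trace eigenvalues are clearly invariant under translations of the pattern. On the line they are also invariant under reflections: apply Theorem 3.3 in both directions, with a mirror that lies to one side of the support.

*Proof of Corollary 3.4.* In parts 1 and 2, for the trace kernel we keep $j$ fixed and denote it by $o$.

(1) Let $i'\ne i$ satisfy $\operatorname{dist}(i',o)\le\operatorname{dist}(i,o)$, with $i'\ne j$ in the trace case. Take the mirror that exchanges $i$ and $i'$, with $i'\in H$. If $o$ were in $\theta H$, the strict form of (6) would give $\operatorname{dist}(i,o)<\operatorname{dist}(i',o)$. So $o\in H\cup M$. Folding onto $H$ moves $i$ to $i'$ and fixes $o$.

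(2) Use coordinates centered at $o$. Theorem 3.3 applies in both directions to the mirrors through $o$. We may therefore assume $\Delta_1\ge\Delta_2\ge0$ and $\Delta'_1\ge\Delta'_2\ge0$. Lowering one coordinate to a smaller nonnegative value is a fold in a mirror parallel to an axis. This settles the case $\Delta'_2\le\Delta_2$.

Otherwise put $s=\Delta'_2-\Delta_2>0$ and $c=\Delta_1-\Delta_2-s$. Then $c\ge\Delta_1-\Delta'_1\ge0$. Folding onto $\{y_1-y_2<c\}$ fixes the origin and moves $\Delta$ to $(\Delta_1-s,\Delta'_2)$. The assumption on the $1$-norms gives $\Delta_1-s\ge\Delta'_1$, so we finish by lowering the first coordinate. All intermediate points dominate $\Delta'$ coordinatewise, so in the trace case none of them is the origin.

(3) Let $c$ be the leftmost pixel of the right part. Fold leftward at $c$. This sends each pixel $i$ of the right part to $2c-i\in[c-w,c]$. Then fold leftward at $c-s/2\le c-w$, which sends $2c-i$ to $i-s$. The left part lies below $c-s$, so it is neither moved nor hit. ∎

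## C The spectral mass of a set of pixels

We prove Theorem 3.5. Put $\mu_n(k)=N(\zeta,k)\,m_k(n)\ge0$. Since $\mathbb E\,Q_k(t)^2=1/N(\zeta,k)$, we have

$$t^n=\sum_k\mu_n(k)Q_k(t),\qquad\text{and hence}\qquad\sum_k\mu_n(k)=1.\tag{7}$$

*Proof of Theorem 3.5.* By (1) and (7),

$$V(S)=\sum_{\mathbf n}b_{\mathbf n}\prod_{i\notin S}m_0(n_i).$$

This is the expectation of $K(\mathbf t)$ when $t_i$ is set to $1$ for all $i\in S$.

Fix a mirror, with $o\in H\cup M$ in the EqNet case. Form $S^H$ by replacing each $i\in S\cap\theta H$ with $\theta i$, unless $\theta i$ is already in $S$. We claim that $V(S^H)\ge V(S)$.

As in Appendix B, it suffices to consider a monomial of $\mathcal C$. The pixels of $M$ contribute nonnegative factors. A pair $\{i,\theta i\}$, $i\in H$, with factor $\sigma_i^\alpha\delta_i^\beta$ contributes:

- $2^\alpha0^\beta\ge0$, if both pixels are in $S$;
- $J_0(\alpha,\beta)\ge0$, if neither is;
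- $\mathbb E[(1+t)^\alpha(1-t)^\beta]\ge0$, if only $i$ is;
- $(-1)^\beta\,\mathbb E[(1+t)^\alpha(1-t)^\beta]$, if only $\theta i$ is.

Passing to $S^H$ removes the signs, which proves the claim.

For the trace kernel set $o=0$. Suppose that some $i\in S$ and $i'\notin S$ satisfy $\operatorname{dist}(i',o)<\operatorname{dist}(i,o)$. Take the mirror that exchanges them, with $i'\in H$. By (6) we have $o\in H$, and passing to $S^H$ strictly decreases $\sum_{j\in S}\operatorname{dist}(j,o)$. After finitely many steps we reach a set of pixels nearest to $o$, without ever decreasing $V$.

There are at most two such sets. If there are two, the mirror through $o$ turns each into the other, so they have the same $V$. They consist of consecutive pixels. For the trace kernel, $V$ is invariant under translation, so every set of consecutive pixels of this size is a maximizer. ∎

## D Contractions

We prove Theorem 3.7, starting with two supporting lemmas.

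### D.1 Counting Lipschitz extensions

A *zigzag* is a continuous, piecewise linear map $\varphi:\mathbb R\to\mathbb R$ with slopes $\pm1$ and finitely many kinks, all in $\frac12\mathbb Z$, such that $\varphi(y)-y\in\mathbb Z$ for $y\in\frac12\mathbb Z$. The next lemma is a lattice version of [6, Proposition 3.4].

**Lemma D.1.** *Every zigzag is a composition of zigzags with at most two kinks.*

*Proof.* Suppose $\varphi$ has at least three kinks. Choose consecutive kinks $c_1<c_2$ whose distance $s$ is minimal. Then $\varphi$ has one slope $\epsilon$ on $[c_1-s,c_1]$ and on $[c_2,c_2+s]$, and slope $-\epsilon$ on $[c_1,c_2]$.

Let $\psi(y)$ equal $y$ for $y\le c_1$, $2c_1-y$ on $[c_1,c_2]$, and $y-2s$ for $y\ge c_2$. Let $\tilde\varphi(y)$ equal $\varphi(y)$ for $y\le c_1$, and $\varphi(y+2s)$ for $y\ge c_1-s$. On the overlap both formulas give $\varphi(c_1)+\epsilon(y-c_1)$.

Since $2s\in\mathbb Z$, both $\psi$ and $\tilde\varphi$ are zigzags. We have $\varphi=\tilde\varphi\circ\psi$, and $\tilde\varphi$ has two kinks fewer than $\varphi$. The claim follows by induction. ∎

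Consider a finite connected graph in which every vertex $v$ has a lattice $\Lambda_v\in\{\mathbb Z,\mathbb Z+\frac12\}$ and every edge $uv$ has a length $\rho_{uv}\ge0$. A *placement* is a choice of $h_v\in\Lambda_v$ with $|h_u-h_v|\le\rho_{uv}$ on every edge. Let $B$ be a nonempty set of vertices. For boundary values $f_v\in\Lambda_v$, $v\in B$, let $\operatorname{Ext}(f)$ be the number of placements that extend $f$.

**Lemma D.2.** *If $f$ and $f'$ are boundary values with $|f'_u-f'_v|\le|f_u-f_v|$ for all $u,v\in B$, then $\operatorname{Ext}(f')\ge\operatorname{Ext}(f)$.*

*Proof.* **Reduction to two mirrors.** The rule $\varphi(f_v)=f'_v$ is well defined, and $f'_v-f_v\in\mathbb Z$. For consecutive values $y<y'$ of $f$, the integer $2(\varphi(y')-\varphi(y))$ has the parity of $2(y'-y)$ and no larger absolute value. We can therefore interpolate by steps of $\pm\frac12$ and extend $\varphi$ to a zigzag.

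By Lemma D.1 we may assume that $\varphi$ has at most two kinks. Adding kinks far to the right of all values of $f$, we may assume it has exactly two, $c_1<c_2$. The isometries $y\mapsto\pm y+m$, $m\in\mathbb Z$, preserve $\operatorname{Ext}$. Writing $\theta_jy=2c_j-y$, we may thus assume

$$\varphi=\theta_1\text{ on }(-\infty,c_1],\qquad\varphi=\mathrm{id}\text{ on }[c_1,c_2],\qquad\varphi=\theta_2\text{ on }[c_2,\infty).$$

We will use the fact that

$$|\theta_jy-y'|=|y-\theta_jy'|\le|y-y'|\quad\text{whenever }c_j\text{ lies weakly between }y\text{ and }y'.\tag{8}$$

The equality in (8) holds for all $y$ and $y'$.

**The map.** Put $B_1=\{v\in B:f_v<c_1\}$ and $B_2=\{v\in B:f_v>c_2\}$. Let $h$ be a placement that extends $f$. Call an edge $uv$ a *$j$-bond of $h$* if $|\theta_jh_u-h_v|>\rho_{uv}$. Let $C_j$ be the set of vertices joined to $B_j$ by a path of $j$-bonds, with $B_j$ itself included.

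By (8), both ends of a $j$-bond lie strictly on the same side of $c_j$. Hence $h<c_1$ on $C_1$ and $h>c_2$ on $C_2$. In particular, $C_1$ and $C_2$ are disjoint, and $C_j\cap B=B_j$.

Define $h'=\theta_jh$ on $C_j$, and $h'=h$ elsewhere. Then $h'_v\in\Lambda_v$, and $h'$ extends $f'$. It is a placement, as we check edge by edge.

- If both ends are in $C_1\cup C_2$, then $h'=\varphi\circ h$ at both, and $\varphi$ is $1$-Lipschitz.
- If neither end is in $C_1\cup C_2$, nothing changes.
- If $u\in C_j$ and $v\notin C_1\cup C_2$, then $uv$ is not a $j$-bond. This says exactly that $|h'_u-h'_v|\le\rho_{uv}$.

**Injectivity.** We show that $C_1$ can be read off from $h'$. Let $uv$ be an edge with $u\in C_1$. Since $\theta_1h'_u=h_u$, it is a $1$-bond of $h'$ if and only if $|h_u-h'_v|>\rho_{uv}$. There are three cases.

- If $v\in C_1$, then $|h_u-h'_v|=|\theta_1h_u-h_v|$. So $uv$ is a $1$-bond of $h'$ exactly when it is a $1$-bond of $h$.
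- If $v\notin C_1\cup C_2$, then $|h_u-h'_v|=|h_u-h_v|\le\rho_{uv}$.
- If $v\in C_2$, then $h_u<c_2<h_v$, and (8) gives $|h_u-h'_v|\le|h_u-h_v|\le\rho_{uv}$.

Thus $h$ and $h'$ have the same $1$-bonds inside $C_1$, and no $1$-bond of $h'$ leaves $C_1$. So $C_1$ is the set of vertices joined to $B_1$ by $1$-bonds of $h'$. The same argument recovers $C_2$. Hence $h'$ determines $h$. ∎

### D.2 Proof of Theorem 3.7

**The limit.** The leading coefficient of $Q_n$ is $\prod_{j=1}^{n-1}\frac{\zeta-2+2j}{\zeta-2+j}$, which tends to $1$ as $\zeta\to\infty$. By (7), $\mu_n(n)\to1$, and therefore $\mu_n(k)\to0$ for $k\ne n$. The coefficients $b_{\mathbf n}$ do not depend on $\zeta$, and $0\le\mu_n(k)\le1$. Dominated convergence gives

$$\lambda_{\mathbf k}\prod_iN(\zeta,k_i)=\sum_{\mathbf n}b_{\mathbf n}\prod_i\mu_{n_i}(k_i)\longrightarrow b_{\mathbf k}.$$

For the trace kernel we apply this to each of the finitely many $F_y$ that contribute. Since $N(\zeta,k)\sim\zeta^k/k!$, we obtain $\lambda^\infty_{\mathbf k}=\mathbf k!\,b_{\mathbf k}$.

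Put $n=|\mathbf k|$, and let $i_1\le\dots\le i_n$ list each pixel $i$ exactly $k_i$ times. Then

$$\lambda^\infty_{\mathbf k}=\partial_{i_1}\cdots\partial_{i_n}K(\mathbf 0).\tag{9}$$

**Part 1.** We may assume that $F$ is elementary. We may also assume it has degree $n$, since otherwise both sides vanish. There is a rooted tree, with lattices, edge lengths and $n$ marked vertices $v_1,\dots,v_n$ other than the root, and a constant $\omega>0$, such that

$$F_y=\omega\sum_{\substack{h\text{ a placement}\\h_{\mathrm{root}}=y}}t_{h_{v_1}}\cdots t_{h_{v_n}}.$$

This follows by induction on the construction of $F$.

- For $F=1$, take a single vertex.
- For $F=t$, join the root to one marked vertex by an edge of length $0$.
- For a product, join a new root to the two old roots by edges of length $0$.
- For an average $A_q$, join a new root to the old one by an edge of length $(q-1)/2$, and divide $\omega$ by $q$.

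By (9), $\lambda^\infty_{\mathbf k}=\omega\sum_\tau\operatorname{Ext}(f^\tau)$. Here $\tau$ runs over the permutations of $\{1,\dots,n\}$, and $f^\tau$ places $v_j$ at $i_{\tau(j)}$. For the trace kernel the root is free. For the EqNet kernel it is one more boundary vertex, placed at $o$.

The same formula with $\varphi(i_{\tau(j)})$ in place of $i_{\tau(j)}$ gives $\lambda^\infty_{\varphi\mathbf k}$. Lemma D.2 compares the two sums term by term.

**Part 2.** Put $g_j=i_{j+1}-i_j$. Define elementary fields by $F^{(n)}=t$ and $F^{(j)}=t\cdot A_{2g_j+1}F^{(j+1)}$. The trace kernel of $F^{(1)}$ is a positive multiple of

$$\sum t_{h_1}\cdots t_{h_n},$$

where the sum is over integer sequences with $|h_{j+1}-h_j|\le g_j$ for all $j$. By the triangle inequality, these are exactly the sequences $(\varphi(i_j))_j$ with $\varphi$ a contraction of $\mathbf k$. For this kernel, $\lambda^\infty_{\mathbf k'}$ is therefore positive exactly when $\mathbf k'$ is a contracted pattern of $\mathbf k$. In particular $\lambda^\infty_{\mathbf k}>0$, and the claim follows.

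**Part 3.** For one pixel this is translation invariance, and for two it is Corollary 3.4(1). Let the support be $j_1<j_2<j_3$. After translating and reflecting the image, we may assume $\varphi(j_2)=j_2$ and $j_1\le\varphi(j_1)<j_2$.

Fold rightward at $(j_1+\varphi(j_1))/2$. This moves $j_1$ to $\varphi(j_1)$ and fixes the other two pixels. Then fold leftward at $(j_3+\varphi(j_3))/2$. This point lies in $[j_2,j_3]$, because $|\varphi(j_3)-j_2|\le j_3-j_2$. So the second fold moves $j_3$ to $\varphi(j_3)$ and fixes the other two pixels. There is no collision, since $\varphi$ is one-to-one. Theorem 3.3 applies to both folds. ∎

## E Strict inequalities for CGPK and CNTK

We prove Theorem 3.8. For convolutional fields, write $F\succeq G$ if $F-G$ is also convolutional. This relation is preserved by sums, products and averages. If $F\succeq G$, then Theorems 3.3 and 3.7(1) apply to $F-G$. The gap in either inequality is therefore at least as large for $F$ as for $G$.

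For $n\ge1$ put $G_n=(A^{L-1}t)^n$.

**Lemma E.1.** *There is $\alpha>0$ such that $\Sigma^{(L)}\succeq\alpha G_n$ and $\Theta^{(L)}\succeq\frac\alpha2AG_n$.*

*Proof.* By (3), $\kappa_1(F)\succeq\frac1\pi+\frac12F$. Induction gives $A\Sigma^{(L-1)}\succeq\frac1\pi+2^{1-L}A^{L-1}t$. Hence

$$\Sigma^{(L)}\succeq a_{2n}\Big(\frac1\pi+2^{1-L}A^{L-1}t\Big)^{2n}.$$

One term of the binomial expansion is a positive multiple of $G_n$. Finally, $\Theta^{(L)}\succeq\frac12A\Sigma^{(L)}$ by (2). ∎

Write $\operatorname{diam}\mathbf k$ for the diameter of the support of $\mathbf k$.

**Lemma E.2.** *Consider the trace kernel of $G_n$ on the line, and let $|\mathbf k|=n$. There is $c>0$ such that, for every contraction $\varphi$,*

$$\lambda^\infty_{\mathbf k}\ge c\,(r-\operatorname{diam}\mathbf k)_+,\qquad\lambda^\infty_{\varphi\mathbf k}-\lambda^\infty_{\mathbf k}\ge c\big[(r-\operatorname{diam}\varphi\mathbf k)_+-(r-\operatorname{diam}\mathbf k)_+\big].$$

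*Proof.* Write $(A^{L-1}t)_y=\sum_iw(y-i)t_i$, and put $\rho=(r-1)/2$. By Corollary 3.4(1) with $k=1$, $w(s)$ is a nonincreasing function of $|s|$. It is positive at $|s|=\rho$ and zero beyond. So $w$ is a nonnegative combination of the indicators of intervals $[-R,R]$ with $R\le\rho$, and $R=\rho$ has positive weight.

By (9), $\lambda^\infty_{\mathbf k}=n!\sum_y\prod_jw(y-i_j)$. Expanding the product gives a nonnegative combination of the counts

$$\#\{y\in\rho+\mathbb Z:\ |y-i_j|\le R_j\text{ for all }j\}.$$

By Lemma D.2 for a star, none of these counts decreases under $\varphi$. The count with all $R_j=\rho$ has positive weight and equals $(r-\operatorname{diam}\mathbf k)_+$. ∎

*Proof of Theorem 3.8.* (1) From $\kappa_1(F)\succeq\frac12F$ and $\Theta^{(L)}\succeq\frac12A\Sigma^{(L)}$, the field $F$ of either kernel satisfies

$$F\succeq2^{1-\nu}A^{\nu-1}\Sigma^{(2)}.$$

Now $\Sigma^{(2)}_y$ is a symmetric function of the $q$ pixels in the window of $y$. So $\lambda_{k\mathbf e_i}(\Sigma^{(2)}_y)$ equals a constant $\gamma_k$ if $i$ is in the window, and $0$ otherwise. Lemma E.1, with $L=2$ and $n=k$, shows that $\gamma_k>0$.

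Summing over paths, the EqNet eigenvalue of $2^{1-\nu}A^{\nu-1}\Sigma^{(2)}$ at $k\mathbf e_i$ is $\gamma_k(2q)^{1-\nu}p_i$. Applying Corollary 3.4(1) to the remainder of $F$ gives the claim.

(2) Averaging a field does not change its trace kernel. The two trace kernels are therefore those of $\Sigma^{(L)}$ and of $\frac12(\dot\Sigma^{(L)}\Theta^{(L-1)}+\Sigma^{(L)})$. At each point these fields depend on $r$ consecutive pixels. Hence $\lambda_{\mathbf k}=0$ if $\operatorname{diam}\mathbf k\ge r$.

Let $n=|\mathbf k|$. By Lemma E.1, each trace kernel is a positive multiple of the trace kernel of $G_n$, plus a convolutional trace kernel. Since $G_n$ is homogeneous of degree $n$, (1) shows that its eigenvalues satisfy

$$\lambda_{\mathbf k}=\lambda^\infty_{\mathbf k}\prod_i\frac{m_{k_i}(k_i)}{k_i!}.\tag{10}$$

Together with Lemma E.2, this proves positivity when $\operatorname{diam}\mathbf k<r$.

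Now let $\varphi$ be as in the theorem, so that $\operatorname{diam}\varphi\mathbf k<r$. A contraction that preserves the diameter must preserve the distance between the two extreme pixels, and it is then an isometry. Hence $\operatorname{diam}\varphi\mathbf k<\operatorname{diam}\mathbf k$, and Lemma E.2 gives $\lambda^\infty_{\varphi\mathbf k}>\lambda^\infty_{\mathbf k}$ for $G_n$.

If $\varphi$ is a fold, the product in (10) is the same for both patterns. So the inequality is strict for $G_n$ at every $\zeta$, and Theorem 3.3 handles the remainder.

For general $\varphi$, Theorem 3.7(1) handles the remainder, and we get $\lambda^\infty_{\varphi\mathbf k}>\lambda^\infty_{\mathbf k}$ for the full kernel. Thus $\lambda_{\varphi\mathbf k}>\lambda_{\mathbf k}$ for all large $\zeta$. If $\operatorname{diam}\mathbf k\ge r$, the claim is trivial for every $\zeta$. Up to translation, only finitely many patterns have total frequency $n$ and diameter less than $r$. The threshold $\zeta_0$ can therefore be chosen to depend only on $L$, $q$ and $n$. ∎
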